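# EXACT EXPECTED OPPORTUNITY COST GUARANTEES FOR WEIGHTED TWO-STAGE SELECTION WITH A LARGE ENOUGH FIRST STAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage procedures can limit the expected opportunity cost of choosing among $k$ independent normal systems with unknown means and variances. Chick (2003) obtained such a guarantee by adding $k-1$ pairwise losses, and conjectured that the worst case under a common variance is a slippage configuration. This paper finds the exact worst case for the version of that procedure that uses Dudewicz–Dalal weighted means. If the first-stage size is $n_0\ge 10+2\log_2k$, the worst case is a slippage configuration whatever the variances, and a one-dimensional search gives the smallest valid sampling constant. The same holds for all but finitely many pairs $(k,n_0)$ with $n_0\ge3$. For the original procedure, we prove the conjecture for every $k$ and every common variance once $n_0$ exceeds an absolute constant, which we do not compute. If the variances may differ, slippage is not least favorable for the original procedure when $n_0\ge 3$ is fixed and $k$ is large.

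## 1 INTRODUCTION

A selection procedure uses simulation output to decide which of several systems has the largest mean. The two-stage procedures of Dudewicz and Dalal (1975) and Rinott (1978) control the probability that the decision is wrong. When the means measure money, it is natural to control instead the expected opportunity cost, $E[OC]$, which is the average shortfall of the selected mean.

Chick (2003) showed that sampling each system about $g^2$ times its first-stage sample variance gives $E[OC]\le (k-1)c/g$, where $c$ depends on the first-stage size $n_0$. His experiments showed that the factor $k-1$ is wasteful. He conjectured that with equal variances the least favorable configuration (LFC) is a slippage configuration, in which all inferior systems share one mean. Chick and Wu (2005) developed these guarantees further, and Chick, Li, and Hong (2026) bound the sum of sampling and opportunity costs. To our knowledge, neither the conjecture nor the exact worst case for $k>2$ has been settled.

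There is related work in other settings. Worst-case loss with known normal variances goes back to Somerville (1954), and we claim nothing new for that case. Manski and Tetenov (2016) give bounds of order $\sqrt{\log k}$ for bounded outcomes. If the gaps between means are read as prices, $E[OC]$ is the revenue from a buyer who wants one item. Cai and Daskalakis (2011) use extreme value theory to show that a single price is approximately optimal under a monotone hazard rate condition.

The difficulty here is that estimating the variances produces errors like Student's $t$, which are not log-concave. We show that slippage is nevertheless exactly least favorable under the conditions stated in Section 2. We also show that unequal variances can defeat it for the original procedure.

## 2 SELECTION PROCEDURES AND THEIR GUARANTEES

This section describes the two procedures and states the results.

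### 2.1 Setup

There are $k\ge2$ systems. All outputs are independent, and those of system $i$ are normal with unknown mean $\mu_i$ and unknown variance $\sigma_i^2>0$. If system $D$ is selected, then $OC=\max_i\mu_i-\mu_D$. Fix $g>0$ and $n_0\ge3$, and put $\nu=n_0-1$.

Procedure $OC_f$ (Chick 2003) computes sample variances $s_i^2$ from $n_0$ runs of each system. It brings system $i$ up to $n_i=\max\{n_0,\lceil g^2s_i^2\rceil\}$ runs and selects the largest overall sample mean. The following variant uses the weighting device of Stein (1945) and Dudewicz and Dalal (1975).

**Procedure $OC_w$**

1. Run each system $n_0$ times, obtaining sample means $\bar x_i$ and sample variances $s_i^2$.
2. Set $n_i=\max\{n_0+1,\lceil g^2s_i^2\rceil\}$. Make $n_i-n_0$ further runs, with sample mean $\bar x_i'$.
3. Let $\omega_i$ be the larger root of $\omega^2/n_0+(1-\omega)^2/(n_i-n_0)=1/(g^2s_i^2)$.
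4. Select the system with the largest $\tilde x_i=\omega_i\bar x_i+(1-\omega_i)\bar x_i'$.

The root exists because the minimum of the left side is $1/n_i$. Given $s_i^2$, the estimate $\tilde X_i$ is normal with mean $\mu_i$ and variance $\sigma_i^2/(g^2s_i^2)$. Hence the $T_i=g(\tilde X_i-\mu_i)$ are independent $t_\nu$ variables, whatever the variances.

### 2.2 Main Results

Let $F_\nu$ and $f_\nu$ be the $t_\nu$ distribution function and density. Define
$$\gamma(k,\nu)=\max_{\delta>0}\ \delta\Big[1-\int F_\nu(x+\delta)^{k-1}f_\nu(x)\,dx\Big].$$
In this notation, the guarantee of Chick (2003) is $E[OC]\le(k-1)\gamma(2,\nu)/g$.

**Theorem 1** *The following statement holds (i) whenever $n_0\ge10+2\log_2k$, and (ii) for all but finitely many pairs $(k,n_0)$ with $k\ge2$, $n_0\ge3$. For every vector of variances, every LFC of Procedure $OC_w$ is a slippage configuration, and*
$$\max_\mu E[OC]=\gamma(k,\nu)/g .$$

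For these pairs, $g=\gamma(k,\nu)/\Delta$ is the smallest constant that guarantees $E[OC]\le\Delta$. No smaller constant is valid for Procedure $OC_f$ either, since its scaled errors converge to independent $t_\nu$ variables as the variances grow.

**Theorem 2** *There is an absolute constant $n_*$ with the following property. If $n_0\ge n_*$, then for every $k\ge 2$, every $g>0$ and every common variance, every LFC of Procedure $OC_f$ is a slippage configuration.*

**Theorem 3** *Fix $n_0\ge3$. There is $\eta>0$ such that, for all large $k$, the supremum of $E[OC]$ for Procedure $OC_f$ over all means and variances is at least $1+\eta$ times its supremum over slippage configurations and all variances. In particular, it is at least $(1+\eta)\gamma(k,\nu)/g$.*

A standard maximal inequality, of the kind used by Manski and Tetenov (2016), shows the size of the improvement. It applies to every pair $(k,n_0)$.

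**Lemma 4** *For both procedures and all means and variances, $E[OC]\le E[\max_{i\le k}T_i]/g$.*

**Proof:** The opportunity cost is at most the largest estimation error minus the error of the best system, and the latter has mean zero. Given the $s_i^2$, the errors are independent centered normals with variances at most $\sigma_i^2/(g^2s_i^2)$. By Jensen's inequality, their expected maximum increases with each variance. □

For example, Theorem 1(i) covers $k=100$, $n_0=24$. There $\gamma\le2.5+100E[(T_1-2.5)^+]<3$, while $99\gamma(2,23)>23$. The sampling multiplier $g^2$ therefore falls by a factor of more than 50.

## 3 ANALYSIS

This section derives the optimality conditions used throughout, and then proves Theorem 1(i).

### 3.1 First Order Conditions

Label a best system $0$ and the others $1,\dots,m$, where $m=k-1$. Let $\delta_i=g(\mu_0-\mu_i)$, and let $\xi_i$ be $g$ times the estimation error of system $i$. Then
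$$gE[OC]=R(\delta):=E[\delta_D],\qquad D=\arg\max_i(\xi_i-\delta_i).$$
In Sections 3–5 the $\xi_i$ are i.i.d., as they are in Theorems 1 and 2. Their density $f$ is a scale mixture of centered normals, with distribution function $F=1-\bar F$. Put
$$\psi=-f'/f,\qquad r=f/F,\qquad u=-r'/r=\psi+r,\qquad L=-\log F,\qquad A(z)=z\psi(z).$$
A real subscript $c$ means evaluation at $z_c=x+c$. For example, $r_c=r(x+c)$ and $r_0=r(x)$. Let
$$G=\prod_{i=0}^mF_{\delta_i},\qquad G^*=G/F_0,\qquad \Psi(c)=\int Gr_c\Big[1+\sum_{i=0}^m(\delta_i-c)r_{\delta_i}\Big]dx .$$

**Lemma 5** *$R$ attains its maximum. At every maximizer, $0<\delta_i<\infty$ and $\Psi(\delta_i)=0$ for $i\ge1$.*

**Proof:** We have $P(D=l)=\int Gr_{\delta_l}\,dx$. For $i\ne l$, its derivative in $\delta_i$ is $\int Gr_{\delta_i}r_{\delta_l}\,dx$. Since the probabilities sum to one, $\partial R/\partial\delta_i=\Psi(\delta_i)$.

Because $\delta P(\xi_1-\xi_0>\delta)\to0$ as $\delta\to\infty$, $R$ extends continuously to $[0,\infty]^m$. Replacing an infinite gap by a finite one larger than all finite gaps strictly increases $R$. A zero gap is not optimal because $\Psi(0)>0$. □

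From now on, $\delta$ is a maximizer. Let $a$ and $b$ be its smallest and largest gaps over $i\ge1$, and suppose that $d=b-a>0$. We will contradict $\Psi(a)=\Psi(b)=0$.

With $U=\sum_{i=0}^m(b-\delta_i)r_{\delta_i}$ and $q=r_a/r_b$,
$$\Psi(b)=\int Gr_b(1-U)\,dx,\qquad \Psi(a)=\int Gr_a(1-U)\,dx+d\int r_a\,dG. \tag{1}$$
For $\lambda>0$ and $i\ge1$ we have $(\delta_i-a)r_a+(b-\delta_i)\lambda r_b\ge d\min(r_a,\lambda r_b)$. Hence
$$\Psi(a)-\lambda\Psi(b)\ge\int G(r_a-\lambda r_b)(1-ar_0)\,dx+d\int\min(r_a,\lambda r_b)\,dG. \tag{2}$$
We call the last term the *gain*. The *loss* of a region is the integral over it of $G^*|r_a-\lambda r_b|(F_0+af_0)$, which bounds the absolute value of the first integrand.

For a Lipschitz function $j(x)$, adding $\int(Gr_cj)'dx=0$ gives
$$\Psi(c)=\int Gr_c\Big[1+j'-ju_c+\sum_{i=0}^m(\delta_i-c+j)r_{\delta_i}\Big]dx. \tag{3}$$
For $c=a$ the bracket equals
$$I=1+j'-(a-j)r_0-j\psi_a+{\sum}'(\delta_i-a+j)r_{\delta_i}. \tag{4}$$
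Here $\sum'$ runs over $i\ge1$ and omits one system with gap $a$. Its terms are nonnegative when $j\ge0$.

Finally, $F_a|r_a-r_b|$ is at most $\int_a^bf_c|u_c|\,dc$ and also at most $f_a+f_b$. Since $z_b^+\le z_a^++d$,
$$\int F_a|r_a-r_b|(1+z_b^+)\,dx\le d\Big(2+\int f|u|(1+z^+)\,dz\Big). \tag{5}$$

### 3.2 The Shape of the $t$ Distribution

For $t_\nu$ errors, $\psi(z)=n_0z/(\nu+z^2)$.

**Lemma 6** *Let $f=f_\nu$ with $\nu\ge13$, and let $\zeta_1=\sqrt{\nu(\nu-5)/(\nu-1)}$.*

*(a) The function $u$ changes sign once, from negative to positive, at a point $\zeta_0<0$ with $(\nu-1)\sqrt\nu/n_0\le|\zeta_0|\le\sqrt\nu$. Moreover, $r\le n_0/(2\sqrt\nu)$ and $u\ge-r/\nu$ everywhere.*

*(b) The function $u$ is increasing on $[\zeta_0,\zeta_1]$.*

*(c) On $(\zeta_0,\infty)$ we have $(1/u)'\le1/n_0$ and $zu(z)\le n_0$.*

**Proof:** (a) Clearly $u>0$ on $[0,\infty)$. For $y>0$, integration by parts gives
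$$\bar F(y)=\frac{f(y)}{\psi(y)}+\frac1{n_0}\int_y^\infty\Big(1-\frac{\nu}{z^2}\Big)f\,dz,\qquad\text{so}\qquad \bar F(y)\le\frac{n_0f(y)}{\nu\psi(y)}. \tag{6}$$
The inequality says that $u(-y)\ge-r(-y)/\nu$. The identity says that
$$u(-y)=\psi(y)\big(E[\nu/T^2\mid T>y]-1\big)/n_0.$$
The conditional expectation decreases strictly from $\infty$ and is below 1 at $y=\sqrt\nu$. This gives a unique zero $\zeta_0$, and $\max r=|\psi(\zeta_0)|\le n_0/(2\sqrt\nu)$.

Let $-M(z)$ and $V(z)$ be the mean and variance of $T$ given $T\le z$. From $((\nu+z^2)f)'=-(\nu-1)zf$,
$$M=\frac{(\nu+z^2)r}{\nu-1},\qquad(\nu-2)V=\nu-(\nu-1)zM-(\nu-2)M^2 .$$
At $\zeta_0$ we have $M=n_0|\zeta_0|/(\nu-1)$, and Jensen's inequality gives $1\ge\nu/M^2$. This proves the lower bound on $|\zeta_0|$.

(b) Substituting these formulas in $u'=\psi'-ru$ gives
$$(\nu+z^2)^2u'/n_0=(\nu-2)V+(\nu-3)M^2/n_0-z^2. \tag{7}$$
On $[\zeta_0,0]$ we have $M\ge n_0|z|/(\nu-1)$. The conditional density of $z-T$ is nonincreasing there, so it is a mixture of uniform densities starting at zero. Hence $V\ge(z+M)^2/3$. The right side of (7) is then at least $z^2[4(\nu-2)/3-4]/(\nu-1)^2$, and it is also positive at $z=0$.

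If $u'$ had a first zero in $(0,\zeta_1]$, then $\psi'=ru>0$ at that point, and
$$u''=\psi''+u\psi'>\psi''+\psi\psi'=\frac{n_0z[\nu(\nu-5)-(\nu-1)z^2]}{(\nu+z^2)^3}\ge0 .$$
This is impossible at a first zero.

(c) For $z\ge0$, Equation (7) gives $u'\ge-\psi^2/n_0\ge-u^2/n_0$. For $\zeta_0<z<0$, use (b). Thus $1/u-z/n_0$ is nonincreasing. It tends to zero at infinity, so it is nonnegative. □

### 3.3 Proof of Theorem 1(i)

The case $k=2$ is immediate. Otherwise $\nu\ge13$ and $k\le2^{(\nu-9)/2}$. Since $\Psi(b)=0$, we may define
$$J(x)=\int_x^\infty Gr_b(1-U)=\int_{-\infty}^xGr_b(U-1).$$

*Step 1: $a>2\sqrt\nu/(\nu-3)$.* Suppose not. Then $a\le0.722$, and $ar\le n_0/(\nu-3)\le1.4$ everywhere. In (4), take $j=a/3$ for $x\le0$ and $j=(a/3-x/6)^+$ for $x\ge0$. Note that $\psi'\le14/13$ and $u(0)=r(0)<0.8$.

For $x\le0$, Lemma 6 gives $r_0+\psi_a\le u_0+14a/13<1.58$. Therefore $I\ge1-1.4/3-1.58a/3>0$. For $x\ge0$ we have $jz_a\le3a^2/8$, so $I\ge5/6-0.8a-(14/13)(3a^2/8)>0$. Hence $\Psi(a)>0$, a contradiction.

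*Step 2: $J\ge0$ for $x\ge x':=\zeta_0-b$.* Since $u(x')\le0$, Step 1 gives
$$\frac{1}{F(x')}\int_{-\infty}^{x'}F=x'+M(x')\le\frac{2|x'|}{\nu-1}\le\frac{2(\sqrt\nu+b)}{\nu-1}\le b .$$
So $bf-F=F(br-1)$ has a nonnegative integral over $(-\infty,x']$. On $(-\infty,\zeta_0]$ it changes sign only once, from negative to positive, and that change must occur by $x'$.

The weight $G^*r_b$ increases on $(-\infty,x']$, and $U\ge br_0$. It follows that
$$J(x)\ge\int_{-\infty}^xG^*r_b(bf_0-F_0)\ge0\qquad(x'\le x\le\zeta_0).$$
On $[\zeta_0,\infty)$, $U$ decreases, so $J'$ can change sign only from positive to negative. As $J(\infty)=0$, $J$ is nonnegative there too.

*Step 3: $J\le\theta z_bGr_b$ when $z_b\ge\zeta_1$, where $\theta=6/(\nu-2)\le6/11$.* As in (3),
$$J-\theta z_bGr_b=\int_x^\infty Gr_b\Big[1+\theta-\theta z_bu_b+\sum_{i=0}^m\big(z_{\delta_i}-(1-\theta)z_b\big)r_{\delta_i}\Big].$$
We have $z_bu_b\ge A(\zeta_1)=n_0(\nu-5)/(2\nu-6)\ge3/\theta$. Put $t=(1-\theta)\zeta_1$. Since $r$ decreases on $[0,\infty)$, each summand is at most $\int_t^\infty r=L(t)$. It therefore suffices to show $kL(t)\le1.45$.

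Let $y=1/(\nu-1)\le1/12$. Then
$$\frac{t^2}{\nu}=\frac{(1-7y)^2(1-4y)}{(1-y)^2}=(1-8y)^2+\frac{y^2(8-52y-64y^2)}{(1-y)^2}\ge(1-8y)^2 .$$
Hence $t\ge1.2$ and $1+t^2/\nu\ge2(1-8y+32y^2)\ge2e^{-8y}$. By (6),
$$\bar F(t)\le\frac{f(0)}{t}\Big(1+\frac{t^2}{\nu}\Big)^{-(\nu-1)/2}\le\frac{0.4e^4}{1.2}\,2^{-(\nu-1)/2}\le1.14\cdot2^{-(\nu-9)/2}\le0.285 .$$
Thus $L(t)\le1.18\bar F(t)$ and $kL(t)\le1.35$.

*Step 4: conclusion.* By Lemma 6(a), $r_a=r_b$ at a single point $x_e$. It lies between $x'$ and $x'':=\zeta_0-a$, and $r_a<r_b$ to its left. Integration by parts in (1) gives
$$\Psi(a)=d\int r_a\,dG+\int_{-\infty}^{x_e}G(r_a-r_b)(1-U)\,dx+\int_{x_e}^\infty Jq'\,dx .$$
Since $(1/r)'=u/r\ge-1/\nu$, we have $r_b-r_a\le dr_ar_b/\nu$. As $Gr_b\le G'$, the middle term is at least $-(d/\nu)\int r_a\,dG$.

On $[x_e,\infty)$ we have $J\ge0$, $u_b>0$ and $q'=q(u_b-u_a)$. Where $q'<0$, Lemma 6 forces $x>x''$ and $z_b>\zeta_1$. At such points, Step 3 and Lemma 6(c) give
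$$-Jq'\le\theta z_bGr_a\cdot du_au_b/n_0\le\theta d\,Gr_au_a .$$
The last term is therefore at least
$$-\theta d\int_{x''}^\infty Gr_au_a\,dx=-\theta d\Big[G(x'')r(\zeta_0)+\int_{x''}^\infty r_a\,dG\Big].$$

Now $G/F_a$ increases, $G'\ge Gr_a$, and $fr\ge f'$ on $[\zeta_0,0]$. Hence
$$\int_{x''}^\infty r_a\,dG\ge\frac{G(x'')}{F(\zeta_0)}\int_{\zeta_0}^0fr\ge G(x'')r(\zeta_0)\Big(\frac{f(0)}{f(\zeta_0)}-1\Big)\ge10\,G(x'')r(\zeta_0),$$
because $f(0)/f(\zeta_0)\ge(1+36/49)^7$ by Lemma 6(a). Altogether,
$$\Psi(a)\ge d\,(1-1/\nu-1.1\,\theta)\int r_a\,dG>0 .$$
This contradiction proves $a=b$. The maximum of $R$ over equal gaps is $\gamma(k,\nu)$. □

## 4 A LARGE FIRST STAGE AND ANY NUMBER OF SYSTEMS

This section shows that no sequence of maximizers with $a<b$ can have $\nu\to\infty$. The errors may be $t_\nu$, or those of Procedure $OC_f$ with a common variance $\sigma^2$, and $k,g,\sigma$ may vary along the sequence. This proves Theorem 2 and part of Theorem 1(ii).

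Throughout the section, $c$ and $C$ denote positive absolute constants whose values may change, and $\asymp$ means equality up to such constants. Statements are meant for all sufficiently late terms of the sequence.

### 4.1 The Error Distribution

**Lemma 7** *Let $w(z)=\psi(z)/z$. For large $\nu$ and $0<y\le z$,*
$$0\le-w'(z)\le C\min\{zw(z)^2/\nu,\ w(z)/z\},\qquad A(y)\le CA(z).$$

**Proof:** For $t_\nu$ this follows from $w=n_0/(\nu+z^2)$.

The claims are scale invariant, so for Procedure $OC_f$ we may take $\xi=Z/\sqrt N$. Here $Z$ is standard normal and $N=\max\{n_0,\lceil Y\rceil\}$, where $Y=g^2S^2$ has density proportional to $y^{\nu/2-1}e^{-\rho y}$ for some $\rho>0$. Put $s=z^2/2$, and let $E_s$ denote expectation after tilting by $\sqrt Ne^{-sN}$. Then $w=E_sN$ and $-w'=z\,\mathrm{Var}_sN$.

Let $N_*=\max\{n_0,\nu/(2\rho+2s)\}$. Since $sN_*$ is nondecreasing in $s$, the lemma follows from
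$$E_s(N-N_*)^2\le CN_*^2/\nu\quad(s\le1),\qquad E_s(N-N_*)^2\le Ce^{-s}\quad(s\ge1).$$

For $s\ge1$ we have $N_*=n_0$. The ratio of the tilted probabilities of $l+1$ and $l\ge n_0$ is at most $(1+1/\nu)^{\nu/2}e^{-s}\le e^{1/2-s}$. This gives the second bound.

For $s\le1$, let $W(y)=\rho y+s\max(y,n_0)$, and let $y_*$ maximize $y^{\nu/2}e^{-W(y)}$. Then $\max(y_*,n_0)=N_*$. Let $Q$ be the law with density proportional to $y^{\nu/2-1}e^{-W(y)}$.

Because $W$ is convex, the log density of $t=\log(Y/y_*)$ under $Q$ has derivative at most $\nu(1-e^t)/2$ for $t>0$, and at least this for $t<0$. Equality holds for $\log(\chi^2_\nu/\nu)$. Comparing the two laws conditionally on each sign of $t$ gives
$$E_Q|Y/y_*-1|^l\le C\nu^{-l/2}\qquad(l=1,2,3).$$
The tilted law has density with respect to $Q$ proportional, within constant factors, to $\sqrt{\max(Y,n_0)/N_*}$. This density is therefore at most $C(1+|Y/y_*-1|)$. Since $|N-N_*|\le1+|Y-y_*|$, the first bound follows. □

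Rescale the errors and gaps so that $w(0)=1$. Lemma 7 gives $1\ge w(z)\ge1/(1+Cz^2/\nu)$. So $f$ and $\psi$ converge locally uniformly to their standard normal versions. Also $A(z)\ge c\min(z^2,\nu)$ and $f(z)\le C(1+|z|)^{-6}$.

For $y\ge z>0$ we have $A(z)/(Cy)\le\psi(y)\le yw(z)$. Insert these bounds in $\bar F(z)/f(z)=\int_z^\infty\exp(-\int_z^y\psi)\,dy$, and use normal convergence for bounded $z$. This yields, for $z\ge1$,
$$r(-z)=\frac{f(z)}{\bar F(z)}\asymp\frac{r(z)}{L(z)}\asymp u(z)\asymp\psi(z),\qquad |u'(z)|\le\frac{C\psi(z)}z,\qquad\bar F(2z)\ge\bar F(z)^C. \tag{8}$$
The second statement uses $u'=\psi'-ru$, and the third uses $\psi(2z)\le2\psi(z)$. In particular, $r+|u|\le C(1+|z|)$ on the whole line.

### 4.2 A Bounded Number of Systems

Suppose that $m$ is constant along a subsequence. Then $R$ converges uniformly on $[0,\infty]^m$ to its normal version. By Lemma 5 for that version, we may assume that all gaps converge to limits in $(0,\infty)$.

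For the normal law, $r$ decreases from $\infty$ to $0$, and $u'(z)=\mathrm{Var}(Z\mid Z\le z)>0$. Let $\hat x$ solve $ar(\hat x)=1$ in the limiting problem. Take $\lambda=q(\hat x)$ in (2) and divide by $d$. Since
$$\log(q/\lambda)=\int_a^b[u(x+y)-u(\hat x+y)]\,dy,$$
the limit of $(r_a-\lambda r_b)/d$ has the sign of $x-\hat x$. So does the limit of $1-ar_0$.

The first integrand, divided by $d$, is dominated by $C(1+|x|)^{-4}$, so its integral has a nonnegative limit. The gain divided by $d$ has a positive limit. This contradicts $\Psi(a)=\Psi(b)=0$.

### 4.3 A Growing Number of Systems

Now let $m\to\infty$. Define $p$ by $m\bar F(p)=1$, and put $\alpha=A(p)$ and $h=p/\alpha$. Then $p\to\infty$ and $\alpha\to\infty$. By Lemma 7 and (8),
$$-L'/L\asymp-r'/r\asymp1/h,\qquad|u'|\le C/(hp)\qquad\text{on }[p/8,4p]. \tag{9}$$

*Step 1: the selected gap is near $p$.* Fix $0<\varepsilon<1/100$. By (9), the common gap $(1-\varepsilon)p$ gives $R=(1-\varepsilon-o(1))p$. As $\varepsilon$ is arbitrary, $E[\delta_D]\ge(1-o(1))p$ at the maximizer.

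On the other hand, $\delta_D\le(\max_{i\ge1}\xi_i-\xi_0)^+$, and $\bar F(z)\le\bar F(p)(z/p)^{-c\alpha}$ for $z\ge p$. Hence $E(\delta_D-p)^+=o(p)$. It follows that $P(D\in B)\to1$, where $B=\{i:|\delta_i-p|\le\varepsilon p\}$.

Put $\Lambda_B=\sum_BL_{\delta_i}$ and $S_B=\sum_Br_{\delta_i}$. Let $x_0$ solve $\Lambda_B(x_0)=1$. By (9), $x_0\le2\varepsilon p$. Independence gives
$$P(D\notin B)\ge e^{-\Lambda_B(x)}\Big(1-\prod_{i\notin B}F(x+\delta_i)\Big).$$
The product includes system 0, and it tends to 1 wherever $\Lambda_B$ stays bounded. First this gives $x_0\to\infty$. Then, by (9), for every fixed $\tau\ge0$,
$$x_0-\tau h\to\infty,\qquad\liminf G(x_0-\tau h)>0. \tag{10}$$
We also have
$$S_B(x)\ge S_B(x_0-\tau h)\ge ce^{c\tau}/h\qquad(-3p\le x\le x_0-\tau h). \tag{11}$$
For the first inequality, note that $r$ decreases on $[0,\infty)$, that $r\ge c/p$ on $[-3p,0]$, and that $r(p/2)=o(1/p)$.

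*Step 2: $b<(1+2\varepsilon)p$.* Suppose not. Then $U\ge br_0+\varepsilon bS_B/2$. By (11), $U\ge c\varepsilon b/h\ge2$ on $[-3p,x_0]$. For $-2b\le x\le-3p$, (8) gives $U\ge br_0\ge c\alpha\ge1$. Also $\int_{-\infty}^{-2b}Gr_b\le G(-2b)\le\bar F(b)^m$.

Using the interval $[x_0-h,x_0]$ in (1), together with (10), gives
$$\Psi(b)\le\bar F(b)^m-c\varepsilon b\,r(x_0+b)+L(x_0+b).$$
By (8), the first term is $o(b\,r(x_0+b))$ and the last is at most $Cb\,r(x_0+b)/\alpha$. Hence $\Psi(b)<0$, a contradiction.

*Step 3: $a>(1-2\varepsilon)p$.* Suppose not. In (4), take $j=z_a$ on $[-a,0]$, $j=a(1-x/h)$ on $[0,h]$, and $j=0$ elsewhere.

Then $j'\ge-\alpha$ and $j\psi_a\le C\alpha$. Also $a-j\le|x|$ for $x\le0$, and $a-j\le\alpha x$ for $x\ge0$. Thus $(a-j)r_0\le C\alpha$ for $x\ge-3p$. The sum in (4) is at least $\varepsilon pS_B$. By (11), we can fix $\tau$ so that $I\ge\alpha$ on $[-3p,x_1]$, where $x_1=x_0-\tau h$.

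By (10), $x_1\ge2h$. Outside $[-3p,x_1]$ we therefore have $j=0$ and $I\ge-ar_0$. Hence
$$\Psi(a)\ge r(x_1+a)\big[\alpha h\,G(x_1-h)-a\bar F(x_1)\big]-Ca\bar F(p)^{m-1}.$$
The last term accounts for $x\le-3p$, where $Gr_ar_0\le f_af_0\bar F(p)^{m-1}$. By (10), the bracket is at least a positive constant times $p$. By (8), $r(x_1+a)\ge\bar F(p)^C$. So $\Psi(a)>0$, a contradiction.

*Step 4: nearly equal gaps are equal.* Since $\varepsilon$ was arbitrary, $a/p\to1$ and $b/p\to1$. Thus $B=\{1,\dots,m\}$ and $d=o(p)$.

Take $\lambda=q(x_0)$ in (2). Put $r^\circ=r(x_0+a)$ and $t=|x-x_0|/h$. By (9),
$$r^\circ\ge S_B(x_0)/m\ge c/(mh),\qquad 0\le\log\lambda\le Cd/h=o(\alpha).$$
For $|x|\le p/4$, (9) also gives
$$|\log(q/\lambda)|\le Cdt/p,\qquad G^*r_a\le Cr^\circ e^{-ct}.$$
To the left of $x_0$, the second bound uses $G^*\le\exp(-e^{ct})$. The interval $[x_0,x_0+h]$ shows that the gain is at least $cdr^\circ$. We show that the loss is $o(dr^\circ)$ on each of three regions.

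On $|x|\le p/4$, the loss is at most
$$C\frac dp\,r^\circ\int e^{-ct}\big(1+pf(x)\big)\,dx\le Cdr^\circ\Big(\frac1\alpha+Ee^{-c|\xi_0-x_0|/h}\Big).$$
This is $o(dr^\circ)$, because $(x_0-\xi_0)/h\to\infty$ in probability by (10).

On the other two regions, use $|r_a-\lambda r_b|\le|r_a-r_b|+C\lambda(d/h)r_b$. On $x\ge p/4$ we have $F_0+af_0\le2$. The loss there is at most $C\lambda d\,r(a+p/4)\le dr^\circ e^{-c\alpha}$.

On $x\le-p/4$ we have $F_0+af_0\le e^{C\alpha}/m$, $G^*\le F_aF_b^{m-1}$ and $z_b\le0.8p$. The function $z\bar F(z)$ decreases beyond a constant, and $m\bar F(0.8p)\ge e^{c\alpha}$. Hence $m\bar F(z)\ge e^{c\alpha}p/(1+z^+)$ for $z\le0.8p$, and so
$$F_b^{m-1}\le\exp(-e^{c\alpha})\,(1+z_b^+)/p .$$
By (5) and $F_ar_b\le f_b$, the loss on this region is at most
$$\frac{d}{mh}\,e^{C\alpha}\exp(-e^{c\alpha})=o(dr^\circ).$$

Thus $\Psi(a)-\lambda\Psi(b)>0$, a contradiction. This proves Theorem 2, and the statement of Theorem 1 for all $k$ once $n_0$ exceeds an absolute constant. □

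## 5 A FIXED FIRST STAGE AND MANY SYSTEMS

This section completes the proof of Theorem 1(ii). After Section 4, it remains to exclude a sequence of maximizers with $a<b$, $t_\nu$ errors, fixed $\nu\ge2$ and $m\to\infty$. Constants may now depend on $\nu$.

Again let $m\bar F(p)=1$. Uniformly for $z$ bounded below by a positive constant,
$$mL(pz)\sim z^{-\nu},\qquad mp\,r(pz)\sim\nu z^{-\nu-1},\qquad p\,u(pz)\sim n_0/z .$$
Since $A<n_0$, we have $zf(z)=\int_z^\infty(A-1)f\le\nu\bar F(z)$ for $z\ge0$. Therefore
$$zr(z)\le2\nu L(z)\ \text{ for all }z,\qquad|z|r(z)\le\nu\ \text{ for }z\le0. \tag{12}$$

Let $v>0$ solve $e^v-1=\nu v$. Then $v>5/4$, and $v>2-1/\nu$ if $\nu\ge3$. Put
$$s=v^{-1/\nu},\qquad\kappa=s(1-e^{-v})=\max_{y>0}y\big(1-e^{-y^{-\nu}}\big).$$

*Step 1: almost all gaps are near $sp$.* Along a subsequence, the empirical law of the $\delta_i/p$ converges to a law $\pi$ on $[0,\infty]$. Put $\Lambda(x)=\int(x+y)^{-\nu}\pi(dy)$ for $x>0$.

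Write $R=E\xi_D-E\max_i(\xi_i-\delta_i)$. The first expectation is $\int G\sum_iz_{\delta_i}r_{\delta_i}\,dx$. By (12), its part over $x\le0$ is at most $C$. The second expectation is at least $\int_0^\infty(1-G)\,dx-C$. Dominated convergence, with bound $C\min(1,x^{-\nu})$, gives
$$\limsup R/p\le\int_0^\infty\varphi(\Lambda(x))\,dx,\qquad\varphi(t)=\nu te^{-t}-1+e^{-t}.$$

Let $Y(x)=\Lambda(x)^{-1/\nu}$, leaving aside the trivial case $\Lambda\equiv0$. Jensen's inequality gives $Y'\ge1$, strictly unless $\pi$ is a point mass. Also $\varphi(y^{-\nu})$ has the sign of $y-s$, and $\int_s^\infty\varphi(y^{-\nu})\,dy=\kappa$. The upper bound is therefore at most $\kappa$, with equality only when $\pi$ is the point mass at $s$.

The common gap $sp$ gives $R/p\to\kappa$. So $\pi$ is that point mass, and $\Lambda(x)=(x+s)^{-\nu}$.

Pass to a further subsequence with $a/p\to\bar a\le s$ and $b/p\to\bar b\in[s,\infty]$. Define
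$$\Psi_*(y)=\int_0^\infty\nu(x+y)^{-\nu-1}e^{-\Lambda}(\nu\Lambda-\nu+1)\,dx .$$
By the definition of $v$,
$$\Psi_*(s)=\int_0^ve^{-t}(\nu t-\nu+1)\,dt=0. \tag{13}$$
The factor $\nu\Lambda-\nu+1$ changes sign once, from positive to negative, and $(x+s)/(x+y)$ is monotone in $x$. Hence $\Psi_*>0$ on $[0,s)$, allowing the value $+\infty$, and $\Psi_*<0$ on $(s,\infty)$.

*Step 2: $\bar b=s$.* Use (3) with $c=b$ and $j=z_b$. The bracket becomes $2+\sum_iz_{\delta_i}r_{\delta_i}-z_bu_b$.

For $x\le0$, (12) bounds $G$ times this bracket above by $CF_0(G^*)^{1/2}\le CF_0F_b^{m/2}$. Splitting at $-b/2$, the integral over $x\le0$ is at most
$$Cr(b/2)+C\bar F(b/2)/m=o(\bar F(b)).$$

For $x\ge0$, $G$ times the bracket is bounded. If $\bar b<\infty$, the integral over $x\ge0$ divided by $\bar F(b)$ tends to $\bar b^\nu\Psi_*(\bar b)$. If $\bar b=\infty$, it tends to $1-\nu$, because the mass of $r_b\,dx/\bar F(b)$ then moves to $x/p=\infty$. So $\bar b>s$ would give $\Psi(b)<0$.

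*Step 3: $\bar a=s$.* Suppose $\bar a<s$. In (4), take $j=0$ for $x\le-a$ and $j=z_a$ for $x\ge0$. At $x=-at$ with $0\le t\le1$, take $j=a(1-y(t))$, where
$$y(t)=t\quad(\nu\ge3),\qquad y(t)=1-(1-t)^3(1+3t)\quad(\nu=2).$$
In both cases $1-y\ge(1-t)^{\nu+1}$. By convexity in $\bar a$,
$$1-\bar ay/s\ge(1-\bar at/s)^{\nu+1}.$$
So, uniformly on $[-a,0]$, the gaps near $sp$ contribute at least
$$\nu(s-\bar ay)(s-\bar at)^{-\nu-1}-o(1)\ge\nu v-o(1)$$
to the sum in (4). With (12), this gives
$$I\ge1+\nu v+y'-\frac{\nu y}t-(\nu+1)\frac{1-y}{1-t}-o(1).$$
For $\nu\ge3$, the main term is $\nu(v-2)+1>0$. For $\nu=2$, it exceeds $\frac12-3t+7t^2-3t^3$. This polynomial is at least $\frac12-3t+5.5t^2>0$ on $[0,\frac12]$, and at least $\frac14$ on $[\frac12,1]$.

On $[-2p,-a]$, the reasoning behind (11) gives $I\ge1-\nu+\nu(s-\bar a)^{-\nu}-o(1)>0$. The region $x\le-2p$ contributes at least $-CaG(-2p)\ge-Cp2^{-m/2}$ to $\Psi(a)$. For small $\varepsilon$, on $[0,\varepsilon p]$ we have $I\ge1-\nu+\nu(s+\varepsilon)^{-\nu}-o(1)>0$.

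Apply dominated convergence on $x\ge\varepsilon p$, and then let $\varepsilon\downarrow0$. This gives $\liminf m\Psi(a)\ge\Psi_*(\bar a)>0$, a contradiction.

*Step 4: the gaps are equal.* Take $\lambda=1$ in (2) and multiply by $mp/d$. Fix a small $\varepsilon>0$. The function $G(px)$ tends to $0$ for $x<0$ and to $e^{-\Lambda(x)}$ for $x>0$, and $\xi_0/p\to0$. So the contribution of $x\ge-(s-\varepsilon)p$ tends to
$$n_0\Big[2\int_0^ve^{-t}t^{1/\nu}dt-\nu e^{-v}v^{1+1/\nu}\Big]=n_0\int_0^vt^{1/\nu}e^{-t}(\nu t-\nu+1)\,dt .$$
On the left, the gain and the term $\int G(r_a-r_b)$ each supply one copy of the integral, and the factor $ar_0$ supplies the negative term. The right side is positive by (13), since $t^{1/\nu}$ increases.

On $x\le-(s-\varepsilon)p$ we have $F_0+af_0\le C/m$ and $z_b\le2\varepsilon p$. Hence
$$F_b^{m-1}\le\frac1{(m-1)\bar F_b}\le\frac{C\varepsilon(1+z_b^+)}p .$$
By (5), the scaled loss of this region is at most $C\varepsilon$. For small $\varepsilon$ we obtain $\Psi(a)>\Psi(b)$. This contradiction completes the proof of Theorem 1. □

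## 6 DOES SLIPPAGE SURVIVE UNEQUAL VARIANCES?

This section proves Theorem 3, using the notation of Section 5. The idea is to give a small share of the systems smaller gaps and moderate variances. Their light tails let them beat the best system without often displacing a worse one. By scaling, take $g=1$.

Under Procedure $OC_f$, the errors can be coupled with independent $t_\nu$ variables so that each $\xi_i$ lies between $0$ and $T_i$. A slippage configuration with gap $\delta$ therefore has
$$E[OC]\le\delta\,P\big(\max_{i\ge1}T_i^++T_0^->\delta\big).$$
The variable on the right, divided by $p$, is uniformly integrable. Its limiting distribution function is $e^{-y^{-\nu}}$. So the supremum over slippage configurations and all variances is at most $(\kappa+o(1))p$.

Now fix $K,y>0$ and $0<\theta<1/2$. Give $\lfloor\theta m\rfloor$ systems the standard deviation $Kp$ and the gap $Kyp$. Give the other inferior systems the gap $sp$. Let their variances, and that of the best system, tend to infinity, so that their errors tend to $t_\nu$.

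For a system in the first group and an integer $l\ge n_0$,
$$P(n_i\le l)=P\big(\chi_\nu^2\le\nu l/(Kp)^2\big).$$
This is asymptotic to, and bounded by, a constant times $l^{\nu/2}(Kp)^{-\nu}$. Let $\Phi$ be the standard normal distribution function. Dominated convergence gives, for $z>0$,
$$mP(\xi_i>pz)\to K^{-\nu}\Gamma(z/K),\qquad\Gamma(t)=\sum_{l\ge n_0}c_l\Phi(-t\sqrt l),$$
where the $c_l>0$ depend only on $l$ and $\nu$ and grow at most polynomially. The normal tail satisfies $\int_t^\infty\Phi(-z)\,dz\le\Phi(-t)/t$. Hence $\int_y^\infty\Gamma\le\Gamma(y)/y$.

Let $X_1$ and $X_2$ be the limits in law of the maxima of $(\xi_i-\delta_i)/p$ over the two groups. They are independent, and for $x\ge0$,
$$P(X_1\le x)=e^{-\theta K^{-\nu}\Gamma(y+x/K)},\qquad P(X_2\le x)=e^{-(1-\theta)(x+s)^{-\nu}} .$$
The best system's error is negligible on this scale, and $X_2$ has a bounded density. Therefore
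$$\begin{aligned}\liminf E[OC]/p&\ge sP(X_2>X_1^+)+KyP(X_1>0)P(X_2<0)\\&\ge sP(X_2>0)-C\,EX_1^++Kye^{-v}P(X_1>0)\\&\ge\kappa+\theta\big[K^{1-\nu}\Gamma(y)(ye^{-v}-C/y)-C\big]-O(\theta^2),\end{aligned}$$
where $C$ depends only on $\nu$.

Choose $y$ so that $ye^{-v}>C/y$. Next choose $K$ small enough to make the bracket positive, which is possible because $\nu\ge2$. Finally choose $\theta$ small. The lower limit then exceeds $\kappa$, which proves the first claim of Theorem 3. The second follows because the supremum over slippage configurations and all variances is at least $\gamma(k,\nu)/g$. □

## 7 CONCLUSIONS

With weighted means, the pairwise bound $(k-1)\gamma(2,\nu)/g$ can be replaced by the exact worst case $\gamma(k,\nu)/g$, for all variances. This holds whenever $n_0\ge10+2\log_2k$, and for all but finitely many pairs $(k,n_0)$. For the unweighted procedure, the equal-variance slippage conjecture holds for all $k$ once $n_0\ge n_*$. For fixed $n_0$ and large $k$, however, constants computed from slippage configurations are not valid for that procedure over all variances. In that regime the weighted procedure has a strictly smaller worst case.

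The arguments of Sections 4 and 5 do not give a value for $n_*$ or a list of the possible exceptions to Theorem 1. We know of no exception. The conjecture for Procedure $OC_f$ with a finite common variance and $n_0<n_*$ remains open.
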